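# The Connectivity Threshold of the Sampled ReLU Transition Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU Transition Graph (RTG) of a network is connected. In experiments, however, it is built from the activation patterns of finitely many inputs, and this sampled graph can fall apart. We determine how many inputs keep it together. For a Gaussian ReLU network of width $n$, any fixed depth and input dimension $d\ge2$, the threshold is $n^{d(d+3)/3}$ uniform samples, with no logarithmic factor. This lies strictly between the scale $n^d$ of the region count and the $n^{d(d+1)}$ samples that we show are needed to see every region. In the plane the three scales are $n^2$, $n^{10/3}$ and $n^6$. We also find the order of the number of components below the threshold. The obstruction is a cluster of $d+3$ nearly concurrent neuron boundaries, which in the plane is a pentagram.

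## 1 Introduction

Dhayalkar [1] defines the RTG of a ReLU network as the adjacency graph of its activation regions and observes that it is connected. The experiments in [1] use a different graph. They evaluate the network at $100{,}000$ inputs and join observed patterns that differ in one bit. For the largest architecture this graph has $4.40$ components on average, which [1] attributes to insufficient sampling.

This paper asks how much sampling is sufficient. Two answers suggest themselves. One is that it suffices to see most regions. The other is that one must see all of them, since a missed region might be a bridge. Both are wrong by a power of the width.

Our main result is that the threshold is $n^{d(d+3)/3}$ at every fixed depth (Theorem 1). We then count the components below the threshold (Theorem 2) and the regions that the sample misses (Theorem 3). About $n^{2d/3}$ regions are still missing when the graph becomes connected.

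The exponent has a short heuristic explanation. A sample of size $M$ resolves lengths down to $r=M^{-1/d}$. Three nearly concurrent lines hide a triangle, but paths can go around it. Five can form a pentagram whose center is sampled and whose five tips are not, and then the center is isolated. In dimension $d$ this takes $d+3$ boundaries, and there are about $n^{d+3}r^3$ such clusters. Most of the work is to show that nothing else does more damage. The competitors are long thin regions, the boundary of the domain, and the bent boundaries of deeper neurons, which can close up into loops.

## 2 Related Work

**Transition graphs:** The RTG is studied in [1, 2]. Gaines and Bi [3] study its degree and diameter, and compare empirically the regions that contain data with those that do not. Masden [4] describes the generic combinatorics of activation regions. We know of no earlier connectivity threshold for the sampled graph, even with one hidden layer.

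**Counting regions at initialization:** Hanin and Rolnick [5] bound the expected number of regions by $O(n^d)$ at fixed depth, by counting vertices. Özkan and Hirsch [6] apply conditional Kac–Rice formulas to Gaussian networks. Lemma 2 follows this approach and also records the nearby neurons and their bends.

**Small cells:** Schulte and Thäle [7] show that the smallest triangle of a Poisson line process of intensity $t$, in a fixed window, has area of order $t^{-6}$. Bonnet [8] and Schneider [9] study small cells and faces in higher dimensions. This is the closest earlier work, and the exponent in Theorem 3 for $d=2$ and one layer is the one in [7]. Theorems 1 and 2 require control of whole separating families of small cells.

**Classical tools:** Isolated nodes also govern the connectivity of random geometric graphs [10]. We use Gale's hemisphere lemma and Gale duality [11], the argument behind Hoffman's error bound [12], and the familiar device of charging a union of cells to its highest vertex.

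## 3 Preliminaries and Definitions

Fix $d\ge2$ and $L\ge1$, and let $n\to\infty$. Constants $c,C$ and those implied by $\lesssim$ depend only on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one. A variable $Z$ has *order $\varphi$ in probability* if $Z/\varphi$ and $\varphi/Z$ are both bounded in probability. Put
$$\varepsilon=\frac{\log n}{\sqrt n},\qquad \ell=\frac{\log^2n}{n},\qquad \alpha=1-\frac1d .$$

### 3.1 Definition 1: Random Network and RTG

Let $X=[-1,1]^d$, $\sigma(t)=\max(t,0)$ and $h^0(x)=x$. The $L$ hidden layers have width $n$, with
$$z^l=V^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l).$$
All parameters are independent. Weights are $N(0,2/\text{fan-in})$ and biases are $N(0,1)$.

The *state* of neuron $j$ at $x$ is $a_j(x)=\mathbf 1[z_j(x)>0]$, and $a(x)$ is the *pattern* of $x$. The *region* of a pattern $a$ is the set of $x\in X$ with $z_j(x)\ge0$ when $a_j=1$ and $z_j(x)\le0$ when $a_j=0$. It is a polytope. The RTG joins nonempty regions that share a facet.

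### 3.2 Definition 2: Sampled RTG

Draw $M$ independent uniform points of $X$, independently of the network. The nodes of the *sampled RTG* $\widehat G$ are their distinct patterns. Two nodes are adjacent if they differ in one bit. Let $\kappa$ be the number of components, and put
$$\Lambda=n^{d+3}M^{-3/d}.$$

In a deep network, regions at Hamming distance one need not touch. All our theorems also hold if an edge requires a shared facet: the upper bounds use only such edges, and the lower bounds exclude all Hamming edges.

### 3.3 Definition 3: Constraints and Vertices

To treat the faces of the cube like neurons, we use random coordinates $y$ given by $x=Sy+x_0$. The point $x_0$ is uniform in $X$ and the entries of $S-I$ are uniform in $[-c_0,c_0]$, all independent of each other and of everything else. This does not change $\widehat G$. Definitions 3–5 and Lemmas 2–4 use the coordinates $y$.

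The *height* of $y$ is $e\cdot y$, where $e=(1,\dots,1)$. We fix $c_0$ so small that $X$ has a unique highest point, the *top corner*, and that $e$ together with any $d-1$ rows of $S$ has determinant bounded away from zero.

A *constraint* is a neuron's preactivation or one of the $2d$ *walls* $1\pm x_i$. Walls always have state $1$. A *vertex* is a point $p\in X$ at which $d$ constraints vanish, and $K_0$ is the set of these constraints.

Let $j_1,j_2,j_3$ be the other constraints whose zero sets in $\mathbb R^d$ are nearest to $p$, with ties broken by index. Their distances from $p$ are $t_1\le t_2\le t_3$. Put $K_m=K_0\cup\{j_1,\dots,j_m\}$.

### 3.4 Definition 4: Local Model

Given a point $p$ and a set $K$ of constraints, replace $\sigma(t)$ by $a_j(p)t$ at each neuron $j\notin K$. In this *$K$-model* the constraints in $K$ form a vector $\tilde z(y)$ satisfying
$$\tilde z-B\sigma(\tilde z)=Wy+\text{const}.\tag{1}$$
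The entry $B_{ji}$ vanishes unless $i$ and $j$ are neurons and $i$ lies in an earlier layer than $j$.

A vector $s$ of states on $K$ defines a closed *cell* $Q_s\subset\mathbb R^d$ by the signs of $\tilde z$. It is the polyhedron cut out by the same sign conditions on an affine map with linear part
$$A_s=(I-B\operatorname{diag}s)^{-1}W.$$

At a vertex, the $K_m$-model agrees with the network on the ball $\mathbb B(p,t_{m+1})$ for $m\le2$, and the $K_3$-model does so on $\mathbb B(p,t_3)$. Each matrix $A_s$ of a smaller model consists of rows of some $A_s$ of a larger one. We write $\Delta=|\det W|$ for the $K_0$-model. A *minor* always means the absolute value of a $d\times d$ minor.

### 3.5 Definition 5: Safe Vertex

A vertex $p$ is *$r$-safe* if there is a set $\mathcal F$ of at most $2^{d+2}$ regions, each of volume at least $r^d$, such that:

- $\mathcal F$ is connected in the RTG;
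- every region containing $p$ belongs to $\mathcal F$ or is adjacent to a member of it;
- some member of $\mathcal F$ contains a point higher than $p$.

If all members of $\mathcal F$ are sampled, then $p$ is not the highest point of any component of $\widehat G$.

## 4 Theoretical Framework

### 4.1 Theorem 1: Connectivity Threshold

*Let $M=M(n)\to\infty$. Then*
$$\mathbb P(\widehat G\text{ is connected})\to\begin{cases}0&\text{if }M/n^{d(d+3)/3}\to0,\\1&\text{if }M/n^{d(d+3)/3}\to\infty.\end{cases}$$

The proof is in Appendix A.6. Adding a sample can disconnect $\widehat G$, so connectivity is not monotone in $M$. The theorem shows that there is nevertheless a single threshold scale, and that it does not depend on the depth.

### 4.2 Theorem 2: Number of Components

*If $\min(M,\Lambda)\to\infty$, then the number of components and the number of isolated nodes of $\widehat G$ both have order $\min(M,\Lambda)$ in probability.*

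The proof is in Appendix A.6. The number of components grows linearly until $M\asymp n^d$ and then decays like $M^{-3/d}$.

### 4.3 Theorem 3: Number of Missed Regions

*Let $M\ge n^d$ and $\Lambda'=n^{d+1}M^{-1/d}$. If $\Lambda'\to0$, then w.h.p. every region is sampled. If $\Lambda'\to\infty$, the number of unsampled regions has order $\Lambda'$ in probability.*

The proof is in Appendix A.7. Recovering all nodes of the RTG therefore takes $n^{d(d+1)}$ samples.

### 4.4 Lemma 1: Small Clusters Occur

*Fix $k\ge d+1$, unit vectors $u_1,\dots,u_k\in\mathbb R^d$ and $0<\eta<1/2$. Take $N$ independent uniform test points in $X$, independent of the network. Suppose that*
$$nr\to0,\qquad Nr^d\to0,\qquad \omega:=N(nr)^k\to\infty.$$
*Then w.h.p. at least $c\omega$ test points $x$ have the following properties, in the original coordinates.*

1. *No other test point is within distance $2r/\eta$ of $x$.*
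2. *There are distinct last-layer neurons $J_1,\dots,J_k$ with $r\le z_{J_i}(x)\le2r$ and $|\nabla z_{J_i}(x)-u_i|\le\eta$.*
3. *For every last-layer neuron $j$ and every earlier neuron $i$ with output $h_i$, we have $|\nabla z_i|\le\log n$ and $|\partial z_j/\partial h_i|\le\varepsilon$ at $x$.*

The proof is in Appendix A.2. This lemma gives all the lower bounds.

### 4.5 Lemma 2: Counting Vertices

*There is an event $\mathcal E$, independent of the sample and with $\mathbb P(\mathcal E)\to1$, with the following properties.*

*(a) On $\mathcal E$, every vertex has $t_3\le\ell$. Each of its models $K_0,\dots,K_3$ has $\|B\|\le\varepsilon$ and $\|W\|\le\log n$, and all minors of its matrices $A_s$ are nonzero.*

*(b) Fix $m\le3$ and constraints $K_0,j_1,\dots,j_m$. Let a property $\mathcal P$ and positive numbers $\tau_1,\dots,\tau_m$ depend measurably on the matrices $W,B$ of the $K_m$-model and on the states of $j_1,\dots,j_m$. Let $Z$ count the vertices with these constraints that satisfy $\mathcal P$ and $t_i\le\tau_i$ for all $i\le m$. Then, with $R=1+\|W\|$,*
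$$\mathbb E[Z\mathbf 1_{\mathcal E}]\lesssim\sup\ \mathbb E_W\big[\mathbf 1_{\mathcal P}\,\Delta R^m\tau_1\cdots\tau_m\big].$$
*The supremum is over the states and over $B$ of the form in Definition 4 with $\|B\|\le\varepsilon$. Under $\mathbb E_W$ the entries of $W$ are independent centered Gaussians of a fixed variance.*

The proof is in Appendix A.3. The lemma replaces the deep network by one Gaussian matrix of bounded size.

### 4.6 Lemma 3: Classification of Unsafe Vertices

At a vertex $p$, let $w_i$ be the rows of the matrix $W$ of the $K_3$-model, and let $R=1+\|W\|$. For a large constant $C_0$, put
$$\rho(\nu)=C_0R^{d-1}r\nu^{-\alpha}.$$
We need four further notions.

- $\mu$ is the smallest minor of the matrices $A_s$ of the $K_2$-model.
- For $i\in K_1$, let $\delta_i$ be the smallest minor omitting row $i$ among the matrices $A_s$ of the $K_1$-model with $p\in Q_s$. Thus $\delta_{j_1}=\Delta$. Let $\gamma$ be the second smallest $\delta_i$. When $d=2$, replace $\gamma$ by $\min(\gamma,\Delta)$.
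- $K_1$ is *flat* if it has at most two neurons, or if the row $w_a$ of one of its neurons is within $\varepsilon\log^3n$ of the span of $e$ and its wall rows.
- For the $K_2$-model, take a matrix whose columns are an orthonormal basis of $\ker W^{\mathsf T}$, with rows $g_i\in\mathbb R^2$. Call $K_2$ *degenerate* if there are two lines through the origin such that every neuron's row $g_i$ is within $2\varepsilon$ of one of them.

*On $\mathcal E$, let $p$ be a vertex other than the top corner that is not $r$-safe. Then $t_1\le\rho(\Delta)$, and one of the following holds:*

- *(A) $t_2\le\rho(\gamma)$ and $t_3\le\rho(\mu)$;*
- *(B) $K_1$ is flat and $t_2\le t_3\le\rho(\mu)$;*
- *(C) $K_2$ is degenerate and $t_2\le\rho(\mu)$;*
- *(D) $K_1$ contains only one neuron.*

The proof, in Appendix A.4, is deterministic. Case (A) contains the pentagram. The use of the second smallest minor there is what removes long thin regions from the count. Case (C) contains the traps created by bends.

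### 4.7 Lemma 4: Unsafe Vertices Are Rare

*Let $U(r)$ count the vertices other than the top corner that are not $r$-safe, and put $\lambda=n^{d+3}r^3$. Uniformly in $r>0$,*
$$\mathbb E[U(r)\mathbf 1_{\mathcal E}]\lesssim\lambda+\lambda^{1/3}.$$

The proof is in Appendix A.5.

## 5 Relation to Experiments

We report no new experiments. Those in [1] use a grid at finite width, so our theorems do not predict their component counts. The theorems do have two consequences for such studies with random inputs. In the plane, doubling the width multiplies the threshold scale by $2^{10/3}\approx10$. Also, a connected sampled graph is no evidence that all regions have been found.

## 6 Conclusion

The sampled RTG of a random ReLU network is most fragmented at $n^d$ samples, becomes connected at $n^{d(d+3)/3}$, and contains every region at $n^{d(d+1)}$. Bent boundaries allow new local obstructions, but at fixed depth these are too rare to change the exponents.

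## 7 Limitations

The results concern Gaussian initialization, independent uniform inputs, and fixed depth and dimension. They do not cover grids or trained networks. We do not determine how the constants depend on $L$, or the limiting law of $\kappa$ when $\Lambda$ converges to a positive constant.

## A Appendix

### A.1 Two Preliminary Facts

**General position.** Fix a pattern, the weights and $S$. With all states frozen to that pattern, the constraints are affine. For any set of them without opposite walls, the constant terms have a joint density, because they depend triangularly on $x_0$ and the biases. Opposite walls have no common zero. So almost surely, constraints with a common zero have independent gradients.

It follows that every nonempty region is a simple $d$-polytope, and its vertices are vertices in the sense of Definition 3. At each vertex $\Delta>0$. Regions sharing a facet differ in one neuron. Conversely, regions that differ in one neuron and intersect share a facet. A vertex lies in at most $2^d$ regions, and a corner of $X$ lies in exactly one.

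**Gaussian derivatives.** Fix a point $y$ and a set $K$ of bounded size, and condition on $S,x_0$. Freeze the neurons outside $K$ at $y$, and regard the outputs $h_i$ of the neurons in $K$ as free variables. For a neuron $j$ in layer $l$, put
$$\xi_j=\Big(\partial z_j/\partial y,\ \big(\sqrt n\,\partial z_j/\partial h_i\big)_{i\in K\text{ in layers}<l}\Big).$$
For $j\in K$, this vector consists of row $j$ of $W$ and the free entries of row $j$ of $\sqrt nB$.

Given the earlier layers, the pairs $(z_j(y),\xi_j)$ in layer $l$ are independent, identically distributed centered Gaussians. The covariance $\Sigma_l$ of $\xi_j$ satisfies $\Sigma_1=(2/d)S^{\mathsf T}S$ and
$$\Sigma_{l+1}=\Big(\frac2n\sum_{j\notin K\text{ in layer }l}a_j(y)\,\xi_j\xi_j^{\mathsf T}\Big)\oplus2I.$$
The second block has one coordinate for each neuron of $K$ in layer $l$.

By symmetry, $a_j(y)\xi_j\xi_j^{\mathsf T}$ has conditional mean $\Sigma_l/2$. Bernstein's inequality puts the first block between $\Sigma_l/2$ and $2\Sigma_l$, except with conditional probability $O(e^{-cn})$. Let $\mathcal G(y,K)$ be the event that this holds for all $l$. On it, all eigenvalues of all $\Sigma_l$ lie in $[c,C]$. The same argument applies with $S=I$ and $x_0=0$.

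### A.2 Proof of Lemma 1: Small Clusters Occur

The hypotheses give $n^kr^{k-d}\to\infty$. Hence $1/r$ and $N$ are polynomially bounded in $n$, which allows union bounds over test points and pairs of them.

By A.1 with $K=\emptyset$ and $K=\{i\}$, and Gaussian tails, w.h.p. property 3 holds at all test points. Chi-squared tails give $|h^l(x)|^2\lesssim n$ at all test points and in all layers, w.h.p. The bias contributes an independent variance $1$ to $z_j(x)$. Thus, given the earlier layers, the covariance of $(z_j(x),\nabla z_j(x))$ in the last layer has eigenvalues in $[c,C]$.

For two test points, let $v_l$ be the conditional variance of $z_j(x)-z_j(x')$ in layer $l$. Then $v_1=(2/d)|x-x'|^2$. A neuron has, with probability at least $c$, a difference of absolute value at least $\sqrt{v_l}$ and a bias large enough to make it active at both points. Hence $v_{l+1}\ge cv_l$, except with exponentially small probability. The difference does not involve the bias. So w.h.p., for all pairs and each last-layer neuron,
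$$\mathbb P\big(z_j(x),z_j(x')\in[r,2r]\ \big|\ \text{test points, earlier layers}\big)\lesssim r\min(1,r/|x-x'|).$$

Since $Nr^d\to0$, w.h.p. at least $N/2$ test points have property 1. Let $Z$ count the pairs $(x,J)$ in which $x$ has property 1 and the tuple $J$ witnesses property 2. Condition on the test points and the first $L-1$ layers. When the estimates above hold, $Z$ has mean $\gtrsim\omega$. Disjoint tuples are independent, so its variance is at most a constant times
$$\sum_{x,x'}\sum_{m=1}^k(nr)^{2k-m}\min(1,r/|x-x'|)^m,$$
where $m$ is the number of shared neurons.

The terms with $x=x'$ sum to $O(\omega)$. For distinct uniform points, the mean of the last factor is $O(r^m\log(1/r))$ if $m\le d$, and $O(r^d)$ if $m>d$. The expected sum of the remaining terms is therefore
$$\lesssim\omega^2\Big(\frac{\log n}{n}+\frac{r^d}{(nr)^k}\Big)=\omega^2\Big(\frac{\log n}{n}+\frac{Nr^d}{\omega}\Big)=o(\omega^2).$$
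Chebyshev's inequality gives $Z\gtrsim\omega$ w.h.p.

The expected number of counted pairs for which a further last-layer neuron has $z_j(x)\in[r,2r]$ is $O(\omega nr)=o(\omega)$. After we discard these, each $x$ occurs at most $k!$ times. ∎

### A.3 Proof of Lemma 2: Counting Vertices

A first-layer hyperplane meets a given ball of radius $\ell/2$ centered in $X$ with probability $\gtrsim\ell$. A binomial tail bound and a union bound over a net show that w.h.p. every ball of radius $\ell$ centered in $X$ meets at least $d+3$ of them. Then $t_3\le\ell$ at every vertex, and $K_3$ contains no opposite walls. Also, w.h.p. all weights have absolute value at most $n$, in which case $\Delta\le n^C$.

Fix sets $K_0\subset K$ without opposite walls, with $|K_0|=d$ and $|K|\le d+3$. Near a vertex with vanishing set $K_0$, the data $W,B,\Delta,\mathcal G(y,K)$ and the states outside $K_0$ are constant in the base point $y$. By (1), $z_{K_0}$ is a local piecewise linear homeomorphism there, with Jacobian of constant absolute value $\Delta$.

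Consequently, if a condition $\mathcal O$ holds near each such vertex at which it holds, the number of these vertices satisfying $\mathcal O$ is at most
$$\liminf_{\theta\downarrow0}\,(2\theta)^{-d}\int\Delta(y)\,\mathbf 1\big[\|z_{K_0}(y)\|_\infty<\theta,\ \mathcal O\big]\,dy.\tag{2}$$
The integral is over a fixed ball containing $X$ in its interior.

For fixed $y$, expose the walls and then the layers in order. The gradients of the walls in $K$ are bounded, and their gradients and values have a bounded joint density. For a neuron, the bias gives $z_j(y)$ a density at most $1$, given $\xi_j$ and the earlier layers. By A.1, the law of $(W,\sqrt nB,z_K(y))$ restricted to $\mathcal G(y,K)$ therefore has density, in the free entries, at most
$$C\exp\big(-c\|W\|^2-cn\|B\|^2\big).\tag{3}$$
The condition imposed by $\mathcal G$ at a layer involves only its neurons outside $K$. The same exposure thus gives
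$$\mathbb P\big(\mathcal G(y,K)^c,\ \|z_{K_0}(y)\|_\infty<\theta\big)\lesssim\theta^de^{-cn}.$$

Apply Fatou's lemma to (2) and sum over the $O(n^{d+3})$ choices of $K_0\subset K$. W.h.p. no vertex has a set $K$ for which $\mathcal G$ fails, $\|W\|>\log n$, $\|B\|>\varepsilon$, or a minor vanishes. Let $\mathcal E$ be the intersection of these events with those in the first paragraph and with general position. This proves (a).

On $\mathcal E$, the $K_m$-model is $2R$-Lipschitz and agrees with the network up to distance $t_m$. Thus $t_i\le\tau_i$ implies $|z_{j_i}(p)|<3R\tau_i$. Apply (2) and (3) to these conditions together with $\mathcal P$, $\mathcal G$ and $\|B\|\le\varepsilon$. Integrating over $z_{j_1},\dots,z_{j_m}$ and $\sqrt nB$ proves (b). ∎

### A.4 Proof of Lemma 3: Classification of Unsafe Vertices

In every model at $p$, the matrices $A_s$ have norm at most $2R$, and their rows are within $O(\varepsilon R)$ of the corresponding $w_i$.

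**Step 1: A volume bound.** Let $Q=\{y:f_i(y)\ge0\text{ for all }i\}$, for at least $d$ affine functions $f_i$ whose gradients have norm at most $2R$ and all minors at least $\nu>0$. We claim that if $y,y'\in Q$ and $|y-y'|=t$, then
$$\operatorname{vol}(Q\cap\mathbb B(y,t))\gtrsim(\nu/R^d)^{d-1}t^d.\tag{4}$$

By Cramer's rule, there is $H\lesssim R^{d-1}/\nu$ such that $\sum|c_i|\le H|\sum c_i\nabla f_i|$ for all combinations of at most $d$ gradients. For $\tau\ge0$ put $Q^\tau=\{f_i\ge\tau\text{ for all }i\}$. If this set is nonempty, let $x$ be its point nearest to $y$. Then $x-y=\sum c_i\nabla f_i$, with $c_i\ge0$, over at most $d$ indices with $f_i(x)=\tau$. Hence
$$|x-y|^2=\sum c_i(\tau-f_i(y))\le H\tau|x-y|.$$
So every point of $Q$ is within $H\tau$ of $Q^\tau$.

Suppose there is a largest $\tau^*$ with $Q^{\tau^*}\ne\emptyset$. Linear programming duality gives a positive dependence among gradients of constraints that are tight on all of $Q^{\tau^*}$. It involves at least $d+1$ gradients, so $Q^{\tau^*}$ is a point and $t\le2H\tau^*$. If there is no largest value, all $Q^\tau$ are nonempty.

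In either case we may take $\tau=t/(2H)$. Then $Q$ contains a ball of radius $t/(4HR)\le t/2$ centered within $t/2$ of $y$. One of $y,y'$ is at least $t/2$ from its center. The convex hull of the ball and that point proves (4).

**Step 2: Gale coordinates.** Consider the $K_m$-model for $m\in\{1,2\}$, with its own $W$ and $B$. Let $g_i\in\mathbb R^m$ be the rows of an orthonormal basis matrix of $\ker W^{\mathsf T}$. Define
$$g_i^0=-g_i,\qquad g_i^1=g_i-\sum_jB_{ji}g_j,\qquad\text{so that}\quad|g_i^0+g_i^1|\le\varepsilon.$$
By (1), there is $\beta\in\mathbb R^m$ such that the coordinates $v_i=|\tilde z_i|$ identify each cell with
$$Q_s\cong\Big\{v\ge0:\sum_iv_ig_i^{s_i}=\beta\Big\}.\tag{5}$$

Say that a bounded nonempty cell has an *exit* if flipping one neuron gives an unbounded cell that intersects it. By (5), neuron $i$ gives an exit if the cone generated by the $g_j^{s_j}$ with $j\ne i$ contains both $\beta$ and $-g_i^{1-s_i}$. For a bounded nonempty cell, all the $g_j^{s_j}$ are nonzero and generate a pointed cone containing $\beta$.

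If $m=1$, these numbers have the same sign. The set $K_1$ contains a neuron, and one in the latest layer has $g_i^0=-g_i^1$. It gives an exit.

If $m=2$, two of the vectors generate the cone. If $K_2$ is not degenerate, some neuron has $g_i^{s_i}$ more than $\varepsilon$ from both boundary lines. It is not one of the two generators, and $-g_i^{1-s_i}$ lies in the cone. It gives an exit.

In the $K_0$-model all cells are cones, so none is bounded.

**Step 3: Going around a cluster.** Let $m\le2$. Suppose that all minors of the $K_m$-model are at least $\nu$, that every bounded nonempty cell has an exit, and that $K_m$ does not contain all the walls through the top corner. We claim that
$$t_{m+1}>\rho(\nu)\quad\Longrightarrow\quad p\text{ is }r\text{-safe}.\tag{6}$$

Write $\rho=\rho(\nu)$ and $D(y)=\|S(y-p)\|_\infty$. On each of the at most $2^{d+2}$ cells, the values of $D$ form an interval. Choose $t\asymp\rho$ at distance $\gtrsim\rho$ from all endpoints of these intervals, with $\{D\le t\}\subset\mathbb B(p,\rho/2)$.

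Put $Y=X\cap\{D=t\}$. In the original coordinates, $Y$ is a union of facets of a box, with at least one facet for each axis. Since $d\ge2$, it is connected. Let $\mathcal F$ consist of the regions of the cells meeting $Y$.

A cell meeting $Y$ at $y$ contains a point at distance $c\rho$ from $y$, for a fixed $c<1/2$. By (4), its region has volume at least $r^d$ once $C_0$ is large.

The cells containing any one point form a subcube of state vectors. As finitely many closed cells cover the connected set $Y$, the family $\mathcal F$ is connected in the RTG.

A cell that contains $p$ and misses $Y$ lies in $\{D<t\}$, so it is bounded. Its exit leads to a cell meeting $Y$.

Finally, the top corner lies outside $\{D\le t\}$, since otherwise all its walls would be in $K_m$. The segment from $p$ to that corner crosses $Y$ at a point higher than $p$. This proves (6).

**Step 4: Ignoring the smallest minor.** We claim that
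$$K_1\text{ is not flat and }t_2>\rho(\gamma)\quad\Longrightarrow\quad p\text{ is }r\text{-safe}.\tag{7}$$

Let $\mathcal N$ be the set of neurons in $K_0$, so $|\mathcal N|\ge2$. The regions containing $p$ form the cube $\{0,1\}^{\mathcal N}$, with all other states fixed. Use Step 2 with $m=1$. Since $\det(I-B\operatorname{diag}s)=1$, the minor of $A_s$ omitting row $i$ equals
$$\sqrt{\det W^{\mathsf T}W}\;|g_i^{s_i}|.$$
Let $i_0$ minimize $\delta_i$. Call a state vector $s$ at $p$ *mixed* if the numbers $g_i^{s_i}$ with $i\in K_1\setminus\{i_0\}$ include both signs.

*Mixed regions are large.* The inward normals $n_j=(2s_j-1)(A_s)_j$ satisfy $\sum_jg_j^{s_j}n_j=0$. Choose $i\ne i_0$ with $g_i^{s_i}\sum_jg_j^{s_j}\le0$, and solve $n_j\cdot u=1$ for all $j\ne i$. Then $|u|\lesssim R^{d-1}/\gamma$ and
$$n_i\cdot u=1-\frac{\sum_jg_j^{s_j}}{g_i^{s_i}}\ge1.$$
So $Q_s$ contains the translate to $p$ of the cone over $\mathbb B(u,1/(2R))$. Its part within $\mathbb B(p,\rho(\gamma))$ has volume at least $r^d$.

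*Two useful neurons exist.* Because $K_1$ is not flat, the following is impossible for large $n$:

> (∗) A combination of $e$, the wall rows of $K_1$ and at most one neuron row $w_a$, $a\in K_1$, has norm $O(\varepsilon R)$, while its coefficient vector has norm at least $1/2$.

Indeed, $e$ and the wall rows are uniformly independent. The coefficient of $w_a$ would therefore be $\gtrsim1/R$ in absolute value, putting $w_a$ within $O(\varepsilon R^2)$ of their span.

First, some $a\in\mathcal N\setminus\{i_0\}$ has $g_a^0g_a^1<0$. Otherwise $|g_i^0|+|g_i^1|\le\varepsilon$ throughout the nonempty set $\mathcal N\setminus\{i_0\}$. Minimality of $\delta_{i_0}$ then gives $|g_{i_0}|\le2\varepsilon$. Dropping the terms in $\mathcal N$ from $\sum_{i\in K_1}g_iw_i=O(\varepsilon R)$ yields (∗).

Second, use the $K_0$-model, with matrices $W_0,B_0$, and put $f=W_0^{-\mathsf T}e$. Near $p$,
$$e\cdot(y-p)=f\cdot\big(z-B_0\sigma(z)\big)=\sum_{i\in K_0}|z_i|f_i^{s_i},$$
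where $f_i^0=-f_i$ and $|f_i^0+f_i^1|\le\varepsilon|f|$. Some $b\in\mathcal N\setminus\{a\}$ has $f_b^0>0$ or $f_b^1>0$. Otherwise $|f_i|\le\varepsilon|f|$ on $\mathcal N\setminus\{a\}$. Dropping these terms from $\sum f_iw_i-e=O(\varepsilon R|f|)$ and dividing by $|(f,1)|$ yields (∗).

Thus, for one value of $s_b$, every region at $p$ with that value contains points higher than $p$.

*Choice of $\mathcal F$.* If one of the half-cubes $\{s_a=0\}$ and $\{s_a=1\}$ is entirely mixed, take it as $\mathcal F$. It satisfies Definition 5, since $b\ne a$.

Otherwise there are two unmixed vectors of opposite signs. Every index other than $i_0$ changes sign between them. This forces $i_0=j_1$ and $|\mathcal N|=d$, and the unmixed vectors are exactly two antipodal vertices of the cube. If $d\ge3$, the rest of the cube satisfies Definition 5.

If $d=2$, then $\gamma=\Delta$ in this case. For one of the two unmixed vectors, the number belonging to $j_1$ has the opposite sign to the others. The volume argument applies to that vector too, now allowing $i=j_1$. Take $\mathcal F$ to be the square with only the other vector removed. This proves (7).

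**Step 5: Conclusion.** Let $p$ be as in the lemma. By (6) with $m=0$, we have $t_1\le\rho(\Delta)$.

Suppose (D) fails. Then $K_1$ has fewer than $d$ walls, and (6) with $m=1$ gives $t_2\le\rho(\mu)$. If $K_2$ is degenerate, (C) holds. Otherwise $K_2$ has at least three neurons, hence fewer than $d$ walls, and (6) with $m=2$ gives $t_3\le\rho(\mu)$. Now (B) holds if $K_1$ is flat, and (7) gives (A) if it is not. ∎

### A.5 Proof of Lemma 4: Unsafe Vertices Are Rare

We apply Lemma 2(b) with $m=3$ and $\tau_1=\rho(\Delta)$ to each case of Lemma 3. For fixed $B$ and $s$, the density of $A_s$ is at most a constant times that of a matrix with independent Gaussian entries of a larger fixed variance. So we may treat any single $A_s$ as such a matrix.

A Gaussian minor is the product of the distances from each row to the span of the preceding rows. Up to scale, these are $\chi$ variables with $d,d-1,\dots,1$ degrees of freedom. Its negative moments of every order $\theta<1$ are therefore finite. There are boundedly many minors, so we may sum over the possible minimizers.

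**Case (A).** There are $O(n^{d+3})$ choices of constraints. The contribution is
$$\lesssim\lambda\sup\mathbb E_W\big[R^C\Delta^{1-\alpha}(\gamma\mu)^{-\alpha}\big].$$
If $d=2$ and $\gamma=\Delta$, the integrand is $R^C\mu^{-1/2}$, which has bounded mean.

Otherwise the two smallest $\delta_i$ are at most $\gamma$, and one of them has a different row set from the minor attaining $\mu$. Hence $\gamma\mu\ge DD'$ for minors $D,D'$ with different row sets. Since $\Delta\lesssim R^d$, Hölder's inequality reduces the task to proving
$$\mathbb E_W(DD')^{-\theta}\lesssim1\qquad\text{for fixed }0<\theta<1.\tag{8}$$

Write $D=|\det EW|$ and $D'=|\det E'W|$. The $d\times(d+3)$ matrices $E,E'$ are within $O(\varepsilon)$ of different coordinate projections. At the cost of bounded factors, replace their rows by principal orthonormal bases $(u_i)$ and $(u_i')$ of the two row spaces. Then $u_i\cdot u_j'=0$ for $i\ne j$, and $|u_d\cdot u_d'|\le1/2$.

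The pairs $(u_iW,u_i'W)$ are independent. Expose them in order. For $i<d$, both new distances are conditionally $\chi$ variables with at least two degrees of freedom. By Cauchy–Schwarz, their product has a bounded negative moment of order $\theta$. For $i=d$, they are absolute values of jointly Gaussian variables with correlation at most $1/2$ in absolute value, so the same holds. This proves (8). Case (A) contributes $O(\lambda)$.

In the remaining cases we include $\|W\|\le\log n$ in $\mathcal P$, and write $\lessapprox$ for inequality up to a power of $\log n$.

**Case (B).** Let $K_1$ have $q\le d+1$ neurons. For a minor $D$ and fixed $0<\theta<1$, we claim
$$\mathbb E_W[D^{-\theta}\mathbf 1_{\mathcal P}]\lessapprox\varepsilon^{\max(q-2,0)}.$$
Only $q\ge3$ needs proof. In the matrix $A_s$ containing $D$, some neuron row $a$ is within $2\varepsilon\log^3n$ of the span $T$ of $e$ and the wall rows of $K_1$. This span has codimension $q-2$.

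Expose those wall rows, then row $a$, then the others, and factor $D$ in that order. The condition on the projection of row $a$ to $T^\perp$ has probability $\lessapprox\varepsilon^{q-2}$. If row $a$ occurs in $D$, its distance factor is at least the absolute value of its component along the unit vector of $T$ orthogonal to the wall rows. That component is Gaussian and independent of the projection to $T^\perp$. All other factors are conditionally $\chi$ variables. The claim follows.

Take $\tau_2=\rho(\mu)$ and $\tau_3=\rho(\mu)^{1/d}\ell^{1-1/d}$, which is allowed because $t_3\le\ell$. The total negative power of $\mu$ is $\alpha(1+1/d)<1$. The contribution is
$$\lessapprox\sum_{q\le d+1}n^{q+2}r^{2+1/d}\ell^{1-1/d}\varepsilon^{\max(q-2,0)}\lessapprox\lambda^{(2d+1)/(3d)}\,n^{-(d-1)/6}.$$

**Case (C).** Let $K_2$ have $q\le d+2$ neurons, and let $D$ be a minor of a matrix $A=A_s$ of the $K_2$-model. The kernel of $A^{\mathsf T}$ is within $O(\varepsilon)$ of the kernel used to define degeneracy. So the neuron rows $g_i$ of an orthonormal basis matrix of $\ker A^{\mathsf T}$ are within $O(\varepsilon)$ of two lines. Call this event $\mathcal D$. We claim that, for Gaussian $A$,
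$$\mathbb E[D^{-\alpha}\mathbf 1_{\mathcal D}]\lessapprox\varepsilon^{q-2-\alpha}.\tag{9}$$

If $D$ omits rows $i$ and $j$, then $D=\sqrt{\det A^{\mathsf T}A}\,|\det(g_i,g_j)|$. The first factor is independent of the kernel and has a finite negative moment of order $\alpha$. The kernel is distributed as the column space of a standard Gaussian $(d+2)\times2$ matrix $\Gamma$, with rows $\zeta_k$, and
$$|\det(g_i,g_j)|\ge|\det(\zeta_i,\zeta_j)|/\|\Gamma\|^2.$$
By Hölder's inequality, the event $\|\Gamma\|>\log n$ contributes less than any power of $1/n$.

On the rest of $\mathcal D$, each neuron row $\zeta_k$ lies in one of two rectangles of length $2\log n$ and width $C\varepsilon\log n$. Their directions can be taken from an $\varepsilon$-net, giving $O(\varepsilon^{-2})$ choices. The wall rows lie in a square of side $2\log n$. Each resulting product set has volume $\lessapprox\varepsilon^q$.

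A uniform point in any of these rectangles or squares has projections of density $O(1/\varepsilon)$ in all directions. Averaging $|\det(\zeta_i,\zeta_j)|^{-\alpha}$ over $\zeta_j$ therefore gives $O((\varepsilon|\zeta_i|)^{-\alpha})$. The average of $|\zeta_i|^{-\alpha}$ is $O(1)$, because each rectangle has a side of length at least $1$. The Gaussian density is bounded, so (9) follows.

Take $\tau_2=\rho(\mu)$ and $\tau_3=\ell$. The contribution is
$$\lessapprox\sum_{q\le d+2}n^{q+1}r^2\ell\,\varepsilon^{q-2-\alpha}\lessapprox\lambda^{2/3}n^{-(d-3\alpha)/6}.$$
Here $d-3\alpha=(d^2-3d+3)/d>0$.

**Case (D).** Take $\tau_2=\tau_3=\ell$. The contribution is $\lessapprox n^3r\ell^2\lessapprox\lambda^{1/3}n^{-d/3}$.

In (B), (C) and (D), the negative power of $n$ absorbs the logarithms, and the power of $\lambda$ lies in $[1/3,1]$. The total is $O(\lambda+\lambda^{1/3})$. ∎

### A.6 Proof of Theorems 1 and 2

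**Upper bound.** The union of the regions in a component attains its greatest height at a vertex. The top corner serves at most one component, and any other vertex serves at most $2^d$.

Given the network and the coordinates, an $r$-safe vertex serves a component with probability at most $2^{d+2}e^{-cMr^d}$. Put $r_k=2^kM^{-1/d}$, and classify each vertex by the least $k\ge0$ for which it is not $r_k$-safe. Lemma 4 gives
$$\mathbb E[(\kappa-1)\mathbf 1_{\mathcal E}]\lesssim\sum_{k\ge0}e^{-c2^{kd}}\,\mathbb E[U(r_k)\mathbf 1_{\mathcal E}]\lesssim\Lambda+\Lambda^{1/3}.\tag{10}$$
So $\widehat G$ is connected w.h.p. if $\Lambda\to0$. Together with $\kappa\le M$, this also proves the upper bound in Theorem 2.

**Lower bound.** Gale's lemma [11] gives $d+3$ unit vectors $u_i\in\mathbb R^d$ such that every open half-space with the origin on its boundary contains at least two of them. By compactness, there is $\eta\in(0,1/2)$ such that every unit vector $v$ has $u_i\cdot v\le-3\eta$ for at least two indices $i$.

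Let $\omega\to\infty$ with $\omega=o(\min(M,\Lambda))$, and put $r=n^{-1}(\omega/M)^{1/(d+3)}$. Then
$$nr\to0,\qquad Mr^d=(\omega/\Lambda)^{d/(d+3)}\to0.$$
Apply Lemma 1 with $k=d+3$, using the sample as the test points. Let $x$ be one of the $c\omega$ points it supplies, with tuple $J$. For $j\in J$ put
$$f_j(x')=z_j(x)+\nabla z_j(x)\cdot(x'-x).$$
Every other sample point $x'$ has $|x'-x|>2r/\eta$. Hence at least two $j\in J$ satisfy
$$f_j(x')\le2r-2\eta|x'-x|<-\eta|x'-x|.\tag{11}$$

Suppose that $a(x')$ and $a(x)$ differ in at most one bit. If they agree before the last layer, then $z_j(x')=f_j(x')$. By (11), two neurons flip, which is a contradiction.

Otherwise they differ only at an earlier neuron $i$. The layers before $i$ have the same states at both points, and neuron $i$ changes state, so
$$|z_i(x')|\le|z_i(x')-z_i(x)|\le|x'-x|\log n.$$
All other states agree as well, so property 3 gives
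$$|z_j(x')-f_j(x')|\le\varepsilon|z_i(x')|=o(|x'-x|).$$
By (11), a neuron of $J$ also flips, again a contradiction.

These points therefore give $c\omega$ distinct isolated nodes w.h.p. This proves the first case of Theorem 1. Since $\omega/\min(M,\Lambda)$ may tend to zero arbitrarily slowly, it also proves the lower bounds in Theorem 2. ∎

### A.7 Proof of Theorem 3: Number of Missed Regions

**Upper bound.** Define $R$ and $\rho$ using the $K_1$-model. If $t_1>\rho(\Delta)$, then (4), applied to the cones of the $K_0$-model, shows that all regions at that vertex have volume at least $r^d$. Every region has a vertex. By Lemma 2(b) with $m=1$, the expected number of regions of volume below $r^d$ on $\mathcal E$ is $O(n^{d+1}r)$. Summing over $r_k$ as in (10), the expected number of unsampled regions on $\mathcal E$ is $O(\Lambda')$.

**Lower bound.** Let $\omega\to\infty$ with $\omega=o(\Lambda')$, and put
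$$\theta=\sqrt{\omega/\Lambda'},\qquad r=\theta M^{-1/d},\qquad N=\lceil\theta r^{-d}\rceil.$$
Then $nr\to0$, $Nr^d\to0$ and $N(nr)^{d+1}\sim\omega$.

Apply Lemma 1 with test points independent of the sample, and with $u_1,\dots,u_{d+1}$ the vertices of a regular simplex centered at the origin. For small $\eta$, inequality (11) holds for at least one $j\in J$ whenever $|x'-x|>2r/\eta$. On the region of $x$ we have $z_j=f_j\ge0$. So the region of each point supplied by the lemma lies within distance $2r/\eta$ of that point.

By property 1, these $\gtrsim\omega$ regions are distinct. Each is sampled with probability $O(Mr^d)=o(1)$, so by Markov's inequality w.h.p. at least half are missed. Since $\omega/\Lambda'$ may tend to zero arbitrarily slowly, the theorem follows. ∎
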